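# Item search via scale-free noisy comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a user has in mind one of $n$ items in $\mathbb R^d$, and that we may repeatedly display up to $k$ of the items and ask which is closest to it. In the *scale-free* model, the user picks a displayed item with probability proportional to its distance from the target raised to the power $-\theta$. Lim and Auer (2011) showed that $O(\log n)$ rounds suffice, with a constant exponential in $d$. They asked whether this dependence can be avoided, and whether $O(\log n/\log\log k)$ rounds suffice for every data set on the line. We answer both questions. For every Euclidean data set, greedy information maximization over pairs finds the target in $O(d(1+\theta^{-2})\log n)$ expected rounds, which is optimal for bounded $\theta$. Without noise or ties it needs $O(d\log n/\log d)$ rounds, which is optimal in high dimension. The dependence on $d$ is nearly linear in every $\ell_p$ with $p<\infty$, and exponential in $\ell_\infty$. Finally, large displays give a speedup of order $\log\log k$ on every data set if $\theta\ge d$, while for $\theta<d$ they can fail to give more than a constant factor.

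## 1 Introduction

We study the task of finding an item that a user can recognize but cannot describe, such as a face in a collection of photographs. The items are embedded in a normed space in which distance reflects dissimilarity. In each round the system displays a few items and the user indicates the one most like the target, until the target itself appears [1]. Human answers are unreliable when the displayed items are about equally far from the target. A standard way to model this is to let the response probabilities depend only on *ratios* of distances [2, 3, 4].

Two features make query selection difficult. Only items of the data set can be displayed, so we cannot cut the space along hyperplanes of our choice. The posterior can also be an arbitrary distribution, with mass spread over many scales. Lim and Auer [2] proved that a logarithmic number of rounds is nevertheless enough, and that displaying $k$ items may speed up the search by a factor of only $\log\log k$. They posed the following open problems [2, Section 5].

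1. Their bound grows exponentially with the dimension. Can this be avoided? They suggested that the dependence is polynomial for $p$-norms with $p<\infty$ and exponential for the $\infty$-norm.
2. Do $O(\log n/\log\log k)$ rounds suffice for every one-dimensional data set?

*Our main contribution is to resolve both problems, with bounds that hold for every data set and every prior.* For the first, we show that every Euclidean posterior admits a pair of items that either is likely to end the search or yields information of order at least $\min(\theta,1)^2/d$. This holds uniformly in $\theta$, including the noiseless limit, and gives the optimal linear dependence on $d$. For the second, the answer is yes exactly when $\theta\ge1$. In $d$ dimensions the threshold is $\theta=d$.

## 2 Background

### 2.1 Observation model

Let $\mathcal X$ be a known set of at most $n$ points in a $d$-dimensional normed space with distance $\rho$. The target $W\in\mathcal X$ is drawn from a known prior $\mu$ with entropy $H(\mu)\le\log n$. A *query* is a nonempty set $Q\subseteq\mathcal X$ of at most $k$ items, where $k\ge2$. If $W\in Q$, the user picks $R=W$ and the search ends. Otherwise the user picks $R\in Q$, independently of earlier rounds given $W$ and $Q$, with

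$$
P(R=q\mid W=x)=\frac{\rho(x,q)^{-\theta}}{\sum_{u\in Q}\rho(x,u)^{-\theta}}. \tag{1}
$$

The exponent $\theta\in(0,\infty]$ is known. When $\theta=\infty$ the user picks a nearest item, breaking ties uniformly. We say that $\mathcal X$ has *no ties* if no item is equidistant from two others. The number of rounds is denoted by $N$.

For a pair $\{a,b\}$, the probability that a user with target $x$ picks $a$ is

$$
f_{ab}(x)=\sigma(\theta z_{ab}(x)),\qquad z_{ab}(x)=\log\frac{\rho(x,b)}{\rho(x,a)},\qquad \sigma(t)=\frac1{1+e^{-t}},
$$

interpreted as a limit when $\theta=\infty$ or $x\in\{a,b\}$.

We write $\theta_-=\min(\theta,1)$ and $\theta_+=\max(\theta,1)$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise.

### 2.2 Related work

Bayesian search that chooses displays by information gain goes back at least to [1]. The closest work to ours is [2], which studies model (1). Its bound, exponential in $d$, is to our knowledge the best previous guarantee for arbitrary data sets. The case $k=\theta=2$ is the unregularized crowd kernel model of [3]. Chumbalov et al. [4] allow a general exponent and prove exponential convergence to a continuous target. Their analysis places queries freely in the space, whereas ours must come from $\mathcal X$.

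Search with noiseless or weak comparison oracles has been analyzed in terms of a disorder constant [5] or the doubling constant of the prior [6, 7]. These results apply to general metric spaces. However, the doubling constant is exponential in $d$ already for the uniform distribution on a large grid, so the resulting bounds are not polynomial in the dimension.

We use several established techniques. Charging rounds against posterior entropy is classical in noisy search [8, 2]. Canal et al. [9] bound the information gain of a paired comparison by a posterior variance and derive an expected stopping time, for log-concave posteriors and synthetic queries. Our pairwise bounds have the same two steps, but need a different argument for the variance. That argument uses the rank of nearly diagonal matrices and low-rank approximation of $|u-v|^p$, as in the work of Smyth and of Alon and Pudlák on equilateral sets (see [10]). One of our lower bounds controls mutual information through a logarithmic Sobolev inequality, as in [11], and then passes to a random subset in the manner of soft covering [12].

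## 3 Query selection

We first reduce the length of the search to a question about a single posterior. We then give two ways of constructing an informative query, one for pairs and one for large displays. Proofs not given here appear in the supplementary material.

### 3.1 Information gain and search length

Let $\pi$ be the current posterior. The *information gain* of a query is the mutual information between $W\sim\pi$ and the observation, which consists of $R$ and of whether the search has ended. It is at least $I(W;R)$.

> **Algorithm 1: Greedy search.** Start with $\pi=\mu$ and repeat until the target is displayed.
> 1. If the $k$ most probable items have total mass at least $1/2$, display them.
> 2. Otherwise display a query of maximum information gain.
> 3. Update $\pi$ by Bayes' rule.

**Lemma 3.1.** *If every query displayed in step 2 has information gain at least $g$, then $\mathbb EN\le2+H(\mu)/g$.*

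Exact maximization is therefore unnecessary. For the results of Section 3.2 it suffices to examine all pairs, which takes $O(n^3)$ operations per round once the distances are known.

### 3.2 Strategy 1: A pair with large response variance

Pinsker's inequality gives $I(W;R)\ge2\operatorname{Var}_\pi f_{ab}(W)$ for the query $\{a,b\}$. This leads us to consider

$$
V(\pi)=\max_{a\ne b\in\operatorname{supp}\pi}\operatorname{Var}_\pi f_{ab}(W).
$$

**Proposition 3.2.** *There is $c>0$ such that, for every $\theta\in(0,\infty]$ and every finitely supported distribution $\pi$ on Euclidean $\mathbb R^d$ with all atoms smaller than $c/d$,*

$$
V(\pi)\ge c\,\theta_-^2/d .
$$

A pair can be uninformative for two reasons. Either almost all targets have nearly the same ratio of distances to the two items, or almost all targets are closer to the same item. If the first reason is common, we obtain a large, nearly diagonal matrix of rank at most $d+2$. Otherwise we obtain many points that all rank one another in the same order, and we show that $\mathbb R^d$ has room for only $O(d)$ such points.

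Our primary result follows.

**Theorem 3.3.** *For every Euclidean data set, every prior, every $k\ge2$ and every $\theta\in(0,\infty]$, Algorithm 1 satisfies*

$$
\mathbb EN\le2+C\,d\,(1+\theta^{-2})\,H(\mu).
$$

*If $\theta=\infty$ and $\mathcal X$ has no ties, then $\mathbb EN\le2+C\,d\,H(\mu)/\log(2d)$.*

*Proof.* In step 2 every atom is smaller than $1/2$. If some atom is at least $c/d$, displaying it reveals whether it is the target, which gains at least $c\log(2d)/d$. Otherwise Proposition 3.2 gives a pair that gains $c\theta_-^2/d$. Without noise or ties, the response to this pair is a binary function of $W$ with variance at least $c/d$, so its entropy is at least $c\log(2d)/d$. Now apply Lemma 3.1. ∎

For other $p$-norms we lose only a logarithm.

**Proposition 3.4.** *Let $1\le p<\infty$ and $0<\theta<\infty$. Every finitely supported distribution $\pi$ on $\ell_p^d$ with all atoms smaller than $1/12$ satisfies $V(\pi)\ge c_{p,\theta}/(d\log(2d))$.*

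The proof of Theorem 3.3 then gives the following.

**Corollary 3.5.** *In $\ell_p^d$ with $p,\theta<\infty$, Algorithm 1 satisfies $\mathbb EN\le2+C_{p,\theta}\,d\log(2d)\,H(\mu)$.*

### 3.3 Strategy 2: Sampled or layered displays

When $k$ is large, a natural query is a random sample from the posterior. It is informative if the user tends to pick an item very near the target. We show that for $\theta\ge d$ this can fail only when the posterior is spread over a great many scales. In that case we use a *layered* display, which has geometrically more items at larger scales, so that the pick reveals the scale of the target.

**Proposition 3.6.** *Let $d\le\theta<\infty$ and $k\ge k_0(d,\theta)$. For every finitely supported distribution on a $d$-dimensional normed space with all atoms at most $1/k$, some query has $I(W;R)\ge\frac1{20}\log\log k$.*

**Theorem 3.7.** *For every data set in a $d$-dimensional normed space, every prior, $d\le\theta<\infty$ and $k\ge k_0(d,\theta)$, Algorithm 1 satisfies*

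$$
\mathbb EN\le2+\frac{40\,H(\mu)}{\log\log k}.
$$

*Proof.* In step 2, the items other than the $k$ most probable have total mass above $1/2$, and each has mass below $1/(2k)$. Apply Proposition 3.6 to $\pi$ conditioned on these items. Mutual information is nonnegative and concave in the input distribution, so the same query gains at least half as much under $\pi$. Apply Lemma 3.1. ∎

On the line, Theorem 3.3 covers the remaining values $3\le k<k_0$. The second problem therefore has a positive answer for every fixed $\theta\ge1$.

## 4 Optimality results

Let $N^*$ be the supremum, over data sets of at most $n$ items with the uniform prior, of the least expected number of rounds achievable by any strategy.

### 4.1 Dependence on the dimension

**Theorem 4.1.**

*(a) In $\ell_p^d$ with $p<\infty$, suppose that $0<\theta\le\sqrt d$ and $\min\{n,e^{d/20}\}\ge(kd/\theta_-)^C$. Then $N^*\ge c\,d\,\theta^{-2}\log n$.*

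*(b) Let $k=2$, $\theta<\infty$ and $d\ge4$. In $\ell_p^d$ with $n\ge d$, we have $N^*\ge c\,d\log n/\log d$. In $\ell_\infty^d$ with $n\ge2^d$, we have $N^*\ge c\,2^d\log n/d$.*

*(c) Let $k=2$, $\theta=\infty$ and $4\le d\le n\le d^{d/4}$. Some Euclidean data set without ties requires $c\,d\log n/\log d$ expected rounds.*

Part (a) matches Theorem 3.3 in $d$, $n$ and $\theta$ whenever $\theta$ is bounded. It also shows that in high dimension even very large displays improve on pairs by at most a constant factor. Part (c) matches the noiseless bound.

### 4.2 Dependence on the display size

**Theorem 4.2.** *Fix a norm on $\mathbb R^d$ and $\theta<\infty$. There is $c>0$, depending on these choices, such that for all large $n$ and all $3\le k\le\sqrt n$:*

*(a) $N^*\ge c\log n/\log\log k$;*

*(b) if $\theta<d$, then $N^*\ge c\log n$.*

Part (a) is due to Lim and Auer [2], and we include a short proof for completeness. Part (b) shows that the condition $\theta\ge d$ in Theorem 3.7 is exact. In particular, the second problem has a negative answer for every $\theta<1$.

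### 4.3 Discussion

The table summarizes our bounds up to constants, in the parameter ranges stated above.

| Setting | Upper bound | Lower bound |
|---|---|---|
| $\ell_2^d$, pairs, $\theta\le1$ | $d\theta^{-2}\log n$ | $d\theta^{-2}\log n$ |
| $\ell_2^d$, pairs, $1<\theta<\infty$ | $d\log n$ | $d\log n/\min(\theta^2,\log d)$ |
| $\ell_2^d$, pairs, no noise or ties | $d\log n/\log d$ | $d\log n/\log d$ |
| $\ell_p^d$, pairs, fixed $p,\theta<\infty$ | $d\log d\log n$ | $d\log n$ |
| $\ell_2^d$, fixed $d\le\theta<\infty$, $k$ items | $\log n/\log\log k$ | $\log n/\log\log k$ |
| $\ell_2^d$, fixed $d>\theta$, $k$ items | $\log n$ | $\log n$ |

Together with the exponential lower bound for $\ell_\infty$, these results confirm the dichotomy between norms suggested in [2]. A gap of at most $\log d$ remains for $p\ne2$, and for finite exponents $\theta$ that grow with $d$. We do not know whether the noiseless bound stays tight when $\log n$ is much larger than $d\log d$, and we have not treated an unknown exponent.

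## A Supplementary material

We start with a lemma that holds in any metric space. All points are taken in the support of $\pi$, and $B(x,r)$ is the closed ball. If all atoms of $\pi$ are smaller than $\alpha$, define the *$\alpha$-radius*

$$
s(x)=\min\{r:\pi(B(x,r))\ge\alpha\}.
$$

This function is positive and 1-Lipschitz. The open ball of radius $s(x)$ about $x$ has mass less than $\alpha$.

**Lemma A.1.** *Let all atoms be smaller than $\alpha\le1/12$, and suppose that $V(\pi)<\alpha\theta_-^2/576$. Then:*

*(i) $\rho(a,b)\le3\max\{s(a),s(b)\}$ for all $a,b$;*

*(ii) if $\theta<\infty$, there is a set $Y$ with $\pi(Y)\ge1/3$ and $\max_Ys\le12\theta_+\min_Ys$.*

*Proof.* No $f_{ab}$ can have values separated by $\theta_-/12$ on two sets of mass at least $\alpha$. Otherwise, on one of those sets it would differ from its mean by at least $\theta_-/24$, contradicting the bound on $V$. Also, by concavity of $\sigma$ on $[0,\infty)$, the inequality $z_{ab}(x)\ge\log2$ implies $f_{ab}(x)\ge\frac12+\frac{\theta_-}6$.

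If (i) failed, then $z_{ab}\ge\log2$ on $B(a,s(a))$ and $z_{ab}\le-\log2$ on $B(b,s(b))$, which is impossible.

For (ii), let $o$ minimize $s$ and put $r=s(o)$. On $B(o,3r)$ we have $r\le s\le4r$, so we are done if this ball has mass at least $1/3$. Otherwise let $b$ be a point outside it nearest to $o$, and put $t=\rho(o,b)>3r$.

On $B(o,r)$ we have $f_{ob}\ge\frac12+\frac{\theta_-}6$. If $\rho(x,o)>3\theta_+t$, then $z_{ob}(x)\le1/(3\theta_+)$ and hence $f_{ob}(x)\le\frac12+\frac{\theta_-}{12}$. Such points therefore have mass less than $\alpha$. It follows that $Y=\{x:t\le\rho(x,o)\le3\theta_+t\}$ has mass at least $1/3$. On $Y$, part (i) gives $s(x)\ge t/3$, and the Lipschitz property gives $s(x)\le4\theta_+t$. ∎

We also use the fact that every real square matrix satisfies

$$
\operatorname{Tr}M\le\|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M\|_F, \tag{2}
$$

where $\|\cdot\|_*$ is the nuclear norm.

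### A.1 Proof of Lemma 3.1

By the chain rule, the expected sum of the information gains over any finite number of rounds is the mutual information between $W$ and the observations. This is at most $H(\mu)$, so step 2 is used at most $H(\mu)/g$ times in expectation. Each use of step 1 ends the search with conditional probability at least $1/2$, and the search ends at most once. So step 1 is used at most twice in expectation. ∎

### A.2 Proof of Proposition 3.2

We need the following geometric lemma, whose proof is given last, in Section A.7.

**Lemma A.2.** *Let $x_1,\dots,x_m$ be distinct points of Euclidean $\mathbb R^d$ such that $\|x_l-x_i\|\le\|x_l-x_j\|$ whenever $i<j$ and $l\notin\{i,j\}$. Then $m\le243d$.*

Put $m=500(d+2)$, $\alpha=1/(48m)$ and $\varepsilon=c_0/m$, where $c_0$ is a sufficiently small absolute constant. Assume that all atoms are smaller than $\alpha$ and, for a contradiction, that $V(\pi)\le\varepsilon\theta_-^2$. Take $Y$ from Lemma A.1, or let $Y$ be the whole support if $\theta=\infty$.

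Call a pair $a,b\in Y$ *distant* if $\rho(a,b)\ge\max\{s(a),s(b)\}$, and *balanced* if $\mathbb Ef_{ab}(W)\in[\frac14,\frac34]$. Go through the distant balanced pairs in any order. Give each the largest weight for which the total weight at every item $x$ stays at most $\pi(x)$. Afterwards every such pair contains a saturated item, meaning one whose total weight equals its mass.

**Case 1: the total weight is at least $1/12$.** Draw pairs $(a_i,b_i)$, $1\le i\le m$, independently with probabilities proportional to their weights. The law of $a_i$ is at most $12\pi$. Write $f_i$ and $z_i$ for the functions of the $i$th pair, $\bar f_i=\mathbb E_\pi f_i$, and

$$
\delta_i=\|a_i-b_i\|,\qquad e_{ij}=\frac{f_i(a_j)-\bar f_i}{\theta_-}.
$$

Independence gives $\mathbb Ee_{ij}^2\le12\varepsilon$ for $i\ne j$.

Suppose first that $\theta<\infty$, and define $w_i$ by $\sigma(\theta w_i)=\bar f_i$. The inverse of $\sigma$ is 10-Lipschitz on $[\frac18,\frac78]$. Hence

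$$
|f_i(x)-\bar f_i|\le\frac{\theta_-}8\quad\Longrightarrow\quad|z_i(x)-w_i|\le\frac{10}{\theta_+}\cdot\frac{|f_i(x)-\bar f_i|}{\theta_-}. \tag{3}
$$

We claim that $|w_i|\le C$. For $\theta\ge1$ this holds because the pair is balanced. For $\theta<1$, note that $2\alpha+64\varepsilon<1/3$. So some $x\in Y$ satisfies the premise of (3) and has $\rho(x,a_i)\ge s(a_i)$ and $\rho(x,b_i)\ge s(b_i)$. Lemma A.1 gives $|z_i(x)|\le\log36$, and the claim follows from (3).

Now consider the functions

$$
g_i(x)=\|x-b_i\|^2-e^{2w_i}\|x-a_i\|^2 .
$$

They lie in the $(d+2)$-dimensional span of $1$, $\|x\|^2$ and the coordinates, and $g_i(a_i)=\delta_i^2$. Since the pairs are distant, Lemma A.1 gives $\delta_i/\delta_j\le36\theta_+$ and $\|a_i-a_j\|\le3\max(\delta_i,\delta_j)$. Therefore $\|a_i-a_j\|^2\le C\theta_+\delta_i\delta_j$. If $|e_{ij}|\le1/8$, then (3) yields

$$
|g_i(a_j)|=\|a_j-a_i\|^2e^{2w_i}\bigl|e^{2(z_i(a_j)-w_i)}-1\bigr|\le C_1\delta_i\delta_j|e_{ij}| \tag{4}
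$$

with an absolute constant $C_1\ge8$.

If $\theta=\infty$, set $w_i=0$. Then $|e_{ij}|\le1/8$ forces $f_i(a_j)=1/2$ and $g_i(a_j)=0$, so the bound in (4) still holds.

Call $i$ *good* if $\sum_{j\ne i}e_{ij}^2\le C_1^{-2}$. By Markov's inequality, each index is good with probability at least $1/2$ when $c_0$ is small. Fix an outcome with $m'\ge m/2$ good indices. On these indices, the matrix $M_{ij}=g_i(a_j)/(\delta_i\delta_j)$ has unit diagonal, rank at most $d+2$, and $\|M\|_F^2\le2m'$. Inequality (2) gives $m'\le2(d+2)$, a contradiction.

**Case 2: the total weight is less than $1/12$.** The saturated items have mass less than $1/6$. The remaining items of $Y$ form a set $Y'$ of mass at least $1/6$ in which no distant pair is balanced.

For a distant pair in $Y'$, write $a\prec b$ if $\mathbb Ef_{ab}>3/4$. Exactly one of $a\prec b$ and $b\prec a$ holds, and Chebyshev's inequality gives

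$$
a\prec b\quad\Longrightarrow\quad\pi\{x:\rho(x,b)\le\rho(x,a)\}\le16\varepsilon. \tag{5}
$$

Since $48\varepsilon<1$, the relation has no 3-cycle. It is thus a linear order on every pairwise distant subset of $Y'$.

Draw $y_1,\dots,y_m$ independently from $\pi$ conditioned on $Y'$, a law that is at most $6\pi$. Two draws fail to be distant with probability at most $12\alpha$. For each $l$, let $S_l$ consist of those $y_j$, $j\ne l$, that are distant from every $y_i$ with $i\notin\{j,l\}$. This set is linearly ordered by $\prec$ and is independent of $y_l$.

Call $l$ *good* if $y_l$ is distant from all other draws and is strictly closer to the earlier point in every consecutive pair of $S_l$. By (5), this fails with probability at most $12\alpha m+96\varepsilon m\le1/2$. Fix an outcome with at least $m/2$ good indices. For each good $l$, all other good points lie in $S_l$, so $y_l$ ranks them in the order $\prec$. Lemma A.2 gives $m/2\le243d$, again a contradiction. ∎

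### A.3 Proof of Proposition 3.4

Constants in this section may depend on $p$ and $\theta$. Let $K(x,y)=\|x-y\|_p^p$.

**Approximating the kernel.** We claim that for every $\eta>0$, on the unit ball of $\ell_p^d$,

$$
K(x,y)=K_0(x,y)\pm\langle\phi(x),\phi(y)\rangle,\qquad\operatorname{rank}K_0\le C_\eta\, d\log(2d),\qquad\|\phi(x)\|^2\le\eta, \tag{6}
$$

where $\phi$ takes values in a Hilbert space.

Let $r=\lfloor p/2\rfloor$. If a finitely supported signed measure $\gamma$ on $\mathbb R$ annihilates all polynomials of degree at most $r$, then

$$
(-1)^{r+1}\iint|u-v|^p\,d\gamma(u)\,d\gamma(v)\ge0 .
$$

When $p$ is not an even integer, this is the conditional positive definiteness of power functions [13, Chapter 8]. When $p$ is even, the binomial expansion shows that the integral is zero.

For $0<h<1$, partition $[-1,1]$ into $O(h^{-1}\log(2d))$ intervals so that the interval containing $u$ has length at most $h\max\{|u|,d^{-1/p}\}$. Place $r+1$ equally spaced nodes in each interval. Let $\Pi_u$ be the signed measure on the nodes of the interval containing $u$ given by the Lagrange interpolation weights at $u$. Its total variation is at most $C$, and $\gamma_u=\delta_u-\Pi_u$ annihilates polynomials of degree at most $r$. Consequently

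$$
\kappa(u,v)=\iint|u'-v'|^p\,d\gamma_u(u')\,d\gamma_v(v')
$$

is a positive semidefinite kernel up to the sign $(-1)^{r+1}$, and $|\kappa(u,u)|\le Ch^p(|u|^p+1/d)$.

Since $\delta_u\otimes\delta_v-\gamma_u\otimes\gamma_v=\Pi_u\otimes\delta_v+\gamma_u\otimes\Pi_v$, the kernel $|u-v|^p-\kappa(u,v)$ has rank at most twice the number of nodes. Summing over the $d$ coordinates and taking $h$ small proves (6).

**Bounding the variance.** Put $\alpha=1/12$ and $V=V(\pi)$. We may assume the hypothesis of Lemma A.1, since otherwise we are done. Translate and rescale so that $0\in Y$ and $\max_Ys=1/3$. Then $Y$ has diameter at most 1, and $s\ge s_0:=1/(36\theta_+)$ on $Y$. Let $\nu\le3\pi$ be $\pi$ conditioned on $Y$.

For distinct $a,b\in Y$, the points of $Y$ at distance at least $s_0$ from both have mass at least $1/6$. One of them, $x_0$, therefore satisfies $(f_{ab}(x_0)-\mathbb Ef_{ab})^2\le6V$. Put

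$$
\lambda_{ab}=\frac{K(x_0,b)}{K(x_0,a)}\in[s_0^p,s_0^{-p}],\qquad g_{ab}(x)=K(x,b)-\lambda_{ab}K(x,a).
$$

The value $f_{ab}(x_0)$ lies in a fixed compact subinterval of $(0,1)$, and $K(x,b)/K(x,a)=(f_{ab}(x)/(1-f_{ab}(x)))^{p/\theta}$. Thus $|g_{ab}(x)|\le C|f_{ab}(x)-f_{ab}(x_0)|$ when the latter difference is small. The same bound holds on the rest of $Y$ because $|g_{ab}|\le C$. Hence $\mathbb E_\nu g_{ab}^2\le CV$. For $a=b$, put $\lambda_{ab}=1$ and $g_{ab}=0$.

Draw $a_1,b_1,\dots,a_m,b_m$ independently from $\nu$, and set $M_{ij}=g_{a_ib_i}(a_j)$. Since $M_{ii}=K(a_i,b_i)$,

$$
\mathbb E\operatorname{Tr}M\ge\tfrac34s_0^p\,m,\qquad\mathbb E\|M\|_F^2\le m+Cm^2V .
$$

By (6), $M=M_0+M_1$ with $\operatorname{rank}M_0\le C_\eta d\log(2d)$ and $\|M_1\|_*\le m(1+s_0^{-p})\eta$. Choose $\eta$ so that the last quantity is at most $s_0^pm/4$. If $P$ is the orthogonal projection onto the column space of $M_0$, then (2) gives

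$$
\operatorname{Tr}M=\operatorname{Tr}(PM)+\operatorname{Tr}((I-P)M_1)\le\sqrt{Cd\log(2d)}\,\|M\|_F+s_0^pm/4 .
$$

Take expectations, divide by $m$, and let $m\to\infty$. This gives $V\ge c/(d\log(2d))$. ∎

### A.4 Proof of Proposition 3.6

Constants in this section may depend on $d$ and $\theta$, and $o(1)$ refers to $k\to\infty$.

Suppose that each possible pick $q$ is assigned a list $\mathcal L(q)$ of mass at most $\beta$, and that $P(W\in\mathcal L(R))\ge1/4$. This event has probability at most $\beta$ when $W$ and $R$ are independent. Data processing therefore gives

$$
I(W;R)\ge\tfrac14\log(1/\beta)-\log2. \tag{7}
$$

Put $\lambda=\log k$ and $\alpha=\lambda^{-1/4}$. It suffices to construct a query and lists with $\beta=O(\alpha)$. Let $s$ be the $\alpha$-radius, and define

$$
U(x)=\sum_y\pi(y)\min\Bigl\{\Bigl(\frac{s(x)}{\rho(x,y)}\Bigr)^\theta,\sqrt k\Bigr\},\qquad F=\{x:U(x)<9\cdot3^\theta\}.
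$$

**The sampled display, when $\pi(F)\le1/2$.** Include each item $y$ in $Q$ independently with probability $k\pi(y)/2$. Then $|Q|\le k$ with probability $1-o(1)$.

Fix $x\notin F$. Give $y$ the weight $(s(x)/\rho(x,y))^\theta$, and call $y$ *near* $x$ if $\rho(x,y)\le s(x)/3$. Every other item has weight below $3^\theta$. The weights of the displayed near items, each truncated at $\sqrt k$, have a sum with mean at least $4\cdot3^\theta k$ and variance at most $\sqrt k$ times its mean. With probability $1-o(1)$ this sum is at least $3\cdot3^\theta k$. When also $|Q|\le k$, the pick is near $x$ with probability at least $3/4$.

By averaging, some fixed query makes $R$ near $W$ with probability at least $1/4$. Let $\mathcal L(q)=\{x:\rho(x,q)\le s(x)/3\}$. If $x$ maximizes $s$ on this list, then the list lies in $B(x,2s(x)/3)$ and so has mass less than $\alpha$. Now (7) applies.

**Each scale carries little of $F$.** Process the points in order of increasing $s$. Declare $x$ a *center* if $B(x,s(x))$ is disjoint from the corresponding balls of the earlier centers. There are at most $1/\alpha$ centers, and each $x$ can be assigned a center within distance $2s(x)$.

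Fix $t>0$, and let $G$ consist of the points of $F$ that have a given center and satisfy $t\le s\le2t$. Since $G$ lies in a ball of radius $4t$, it can be partitioned into $C2^{jd}$ sets of diameter at most $2^{-j}t$. By Cauchy–Schwarz, the pairs in $G^2$ at distance at most $2^{-j}t$ have product mass at least $c2^{-jd}\pi(G)^2$.

Let $J$ be the largest integer with $2^{J\theta}\le\sqrt k$. Then

$$
\sum_{j=0}^J2^{j\theta}\mathbf 1\{\rho\le2^{-j}t\}\le2\min\{(t/\rho)^\theta,\sqrt k\}.
$$

Using $\theta\ge d$, we obtain

$$
9\cdot3^\theta\pi(G)\ge\sum_{x\in G}\pi(x)U(x)\ge c\,\pi(G)^2\sum_{j=0}^J2^{j(\theta-d)}\ge c\lambda\,\pi(G)^2 .
$$

So $\pi(G)\le C/\lambda$. Summing over the centers gives

$$
\pi\{x\in F:t\le s(x)\le2t\}\le C\lambda^{-3/4}. \tag{8}
$$

**The layered display, when $\pi(F)>1/2$.** Order $F$ by $s$ and cut it into $M=\lfloor\lambda^{1/4}\rfloor$ consecutive layers $F_1,\dots,F_M$, each of mass between $1/(4M)$ and $2/M$. This is possible because the atoms are at most $1/k$. By (8), $s$ increases by a factor of at least $\Lambda=2^{c\sqrt\lambda}$ within each layer.

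Put $A=\lceil\lambda\rceil$. For each layer $j$ and each center, display the $A^j$ items of smallest $s$ that have this layer and center, or all of them if there are fewer. The query has at most $2A^M/\alpha\le k$ items.

Let $x\in F_j$ be an item that is not displayed. Then $A^j$ displayed items share its layer and center and have radius at most $s(x)$. They lie within $4s(x)$ of $x$, so their total weight in (1) is at least $A^j(4s(x))^{-\theta}$. We compare the other layers with this quantity, using $\rho(x,y)\ge|s(x)-s(y)|$.

- Items in layers $i\le j-2$ are at distance at least $s(x)/2$. Their relative weight is at most $2\cdot8^\theta/(\alpha A^2)=o(1)$.
- Items in layer $i\ge j+2$ are at distance at least $\Lambda^{i-j-1}s(x)/2$. The relative weight of all these layers is at most $\sum_{i\ge j+2}8^\theta\alpha^{-1}A^{i-j}\Lambda^{-\theta(i-j-1)}=o(1)$.

So for every target in $F$, displayed or not, the pick lies in the same or an adjacent layer with probability $1-o(1)$. Let $\mathcal L(q)$ be the union of the layer of $q$ and its neighbors, and apply (7) with $\beta=6/M$. ∎

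### A.5 Proof of Theorem 4.1

For a fixed prior it suffices to consider deterministic strategies. Call a finite set *$t$-hard* if every strategy displays a uniform target within $t$ rounds with probability at most $1/2$, even when a query may repeat items.

**Stacking hard sets.** Let $\theta<\infty$, and let $Y$ be a $t$-hard set of $m$ points. We claim that for every $D\ge1$ and all small $\eta>0$, the set of $m^D$ points $\sum_{i=1}^D\eta^iy_i$ with *digits* $y_i\in Y$ requires

$$
\mathbb EN\ge Dt/4. \tag{9}
$$

Suppose the target is not displayed, and let $j$ be the length of its longest common prefix with a displayed item. As $\eta\to0$, the law of the pick converges to (1) applied to the $(j+1)$st digits of the displayed items sharing that prefix. Consider first this limit model.

Let $N_i$ be the first round in which a displayed item shares the first $i$ digits of the target, with $N_0=1$. Picks before round $N_{i-1}$ depend only on the first $i-1$ digits. From then until round $N_i$, each pick either depends only on those digits or is a response of the model on $Y$ with the $i$th digit as its target. A strategy for $Y$ can simulate this process by drawing the first $i-1$ digits itself. Hence $P(N_i<N_{i-1}+t)\le1/2$, and summing over $i$ gives $\mathbb E\min(N,Dt)\ge Dt/2$.

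For small $\eta$, all the finitely many response laws are within $1/(4Dt)$ of their limits in total variation. Coupling the first $Dt$ rounds proves (9).

**Part (a).** Put $m=\min\{n,\lfloor e^{d/20}\rfloor\}$, $t=\lfloor d\log m/(100\theta^2)\rfloor$ and $B=m^{1/4}$. With $C$ large, the hypotheses ensure that $m$ exceeds any required constant, that $t\ge1$, and that $kt\le B$. By (9) with $D=\lfloor\log n/\log m\rfloor$, it suffices to find a $t$-hard set of $m$ points in $\{0,1\}^d$.

Let $\Delta$ be Hamming distance. Consider a modified user who never stops, and who picks $q$ with probability proportional to $\max\{\Delta(x,q),d/4\}^{-\theta/p}$. On a set with minimum Hamming distance at least $d/4$, this user agrees with (1) until the target is displayed.

Let $U$ be uniform on the whole cube. For a transcript $y$ of $t$ queries and picks, let $L_y(x)$ be the product of the probabilities of its picks under target $x$. Define

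$$
Z_y=\mathbb EL_y(U),\qquad h_y=L_y/Z_y,\qquad F_y=h_y\mathbf 1\{h_y\le B\}.
$$

*Choosing the set.* Draw $x_1,\dots,x_m$ independently and uniformly from the cube. By Hoeffding's inequality, some pair is closer than $d/4$ with probability at most $m^2e^{-d/8}/2<1/2$.

There are at most $m^{3kt}$ transcripts described by indices of the sample. Fix one, and condition on the at most $kt$ points it mentions. Then $F_y$ is a fixed function with values in $[0,B]$ and mean at most 1, and the other points remain independent. Since $kt/m\le1/20$, Hoeffding's inequality shows that

$$
\frac1m\sum_{i=1}^mF_y(x_i)\ge\mathbb EF_y(U)-\frac1{10} \tag{10}
$$

fails with probability at most $e^{-\sqrt m/200}$. Since $m^{3kt}e^{-\sqrt m/200}<1/2$, we can fix a sample that has minimum distance at least $d/4$ and satisfies (10) for every transcript.

*Information about a uniform vertex.* Fix a strategy for this set, and let $y$ range over its transcripts, so that $\sum_yZ_y=1$. Write $x^{(j)}$ for $x$ with bit $j$ flipped. Flipping a bit changes each log-weight by at most $4\theta/d$. By Hoeffding's lemma, the two laws of a pick then have Kullback–Leibler divergence at most $8\theta^2/d^2$. The chain rule and the inequality $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$ give

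$$
\sum_y\Bigl(\sqrt{L_y(x)}-\sqrt{L_y(x^{(j)})}\Bigr)^2\le8t\theta^2/d^2 .
$$

The logarithmic Sobolev inequality on the cube [14] states that, for nonnegative $L$,

$$
\mathbb E\Bigl[L(U)\log\frac{L(U)}{\mathbb EL(U)}\Bigr]\le\frac12\sum_{j=1}^d\mathbb E\Bigl(\sqrt{L(U)}-\sqrt{L(U^{(j)})}\Bigr)^2 .
$$

Summing over $y$, the mutual information between $U$ and its transcript is at most $4t\theta^2/d\le0.04\log m$. This information is the mean of $\log h_y(U)$ under the joint law, and the negative part of that variable has mean at most $1/e$. By Markov's inequality,

$$
\sum_yZ_y\,\mathbb EF_y(U)=P(h_y(U)\le B)\ge1-\frac{0.04\log m+1}{\log B}\ge0.8 .
$$

*Returning to the set.* Let $W$ be uniform on the sample. By (10), its transcript satisfies $h_y(W)\le B$ with probability at least $0.7$. A transcript displays at most $kt$ items, so

$$
P(W\text{ is displayed and }h_y(W)\le B)\le\sum_yZ_y\frac{ktB}m\le m^{-1/2}.
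$$

The target is thus displayed with probability at most $0.3+m^{-1/2}\le1/2$, as required.

**Part (b).** In an equilateral set of $m$ points, picks are uniform until the target is displayed. For $k=2$ such a set is therefore $\lfloor m/4\rfloor$-hard. Apply (9) to the standard basis of $\ell_p^d$ and to $\{0,1\}^d\subset\ell_\infty^d$.

**Part (c).** We may assume that $d$ is large, by decreasing $c$. Put $D=\lfloor\log n/\log d\rfloor\le d/4$. Items are sequences $x=(x_1,\dots,x_D)$ of distinct elements of $\{1,\dots,d\}$, embedded as

$$
\sum_{i=1}^D\eta^i\bigl[(1+\tau x_i)e_{x_i}+\tau x_iw_i(x)\bigr],\qquad w_i(x)=\sum_{l<i}2^{-l}e_{x_l}.
$$

Here $e_1,\dots,e_d$ is the standard basis. We choose $\tau$ sufficiently small, and then $\eta$ sufficiently small.

Let items $q,q'$ first differ at position $j$, with $q_j=a<b=q'_j$. For a target $x$, let $l$ be the smaller of $j$ and the first position where $x$ differs from $q$, and put $u=x_l$. We claim that $x$ is strictly closer to $q'$ if $u=b$, and strictly closer to $q$ otherwise. In particular, there are no ties.

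Suppose that $l=j$. The claim is clear if $u\in\{a,b\}$. Otherwise

$$
\eta^{-2j}\bigl(\|x-q'\|^2-\|x-q\|^2\bigr)=2\tau(b-a)+O(\tau^2+\eta)>0 .
$$

Suppose that $l<j$, and consider $\eta^{-l-j}\langle x-\frac{q+q'}2,\,q-q'\rangle$, which is positive exactly when $x$ is closer to $q$. It equals $1+O(\tau+\eta)$ if $u=a$, and $-1+O(\tau+\eta)$ if $u=b$. Otherwise it equals

$$
\tau(b-a)\bigl(2^{-l}-\langle w_j(q),e_u\rangle\bigr)+O(\tau^2+\eta).
$$

This is positive because $u\notin\{q_1,\dots,q_l\}$. The claim follows.

Say that this query *names* the values $q_i,q'_i,b$ at position $i$. A single-item query names $q_i$. If $x_i$ is not named, then $x$ is not displayed and, by the claim, the pick is determined by $x_1,\dots,x_{i-1}$.

Let $N_0=1$, and let $N_i$ be the first round from $N_{i-1}$ onward that names $x_i$ at position $i$. Given $x_1,\dots,x_{i-1}$, the queries up to round $N_i$ follow a fixed list, while $x_i$ is uniform on at least $d/2$ values. Each round names at most three values, so $N_i\ge N_{i-1}+\lfloor d/12\rfloor$ with probability at least $1/2$. Since $N\ge N_D$, we get $\mathbb EN\ge cdD$. ∎

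### A.6 Proof of Theorem 4.2

**Part (a).** Place the items at $2,4,\dots,2^n$ along a line, and sort a query as $q_1<q_2<\cdots$. If $x$ is not displayed and $i<r$, then $|x-q_i|\le2|x-q_r|$. So $q_r$ is picked with probability at most $2^\theta/r$. These bounds sum to at most $\Gamma=2^\theta(1+\log k)$. Summing over histories, the search ends in round $t$ with probability at most $k\Gamma^{t-1}/n$. Since $k\le\sqrt n$, the bound follows.

**Part (b).** Constants may depend on the norm, $d$ and $\theta$. Since $\theta<d$, we can fix an even integer $g$ such that $b=(g/2)^d$ satisfies $\gamma:=g^\theta/b<1$. Put $D=\lfloor\log_bn\rfloor$. The items are the points $\sum_{i=1}^Dg^{-i}x_i$ with digits $x_i\in\{0,2,\dots,g-2\}^d$.

Let $i(x,q)$ be the length of the common prefix of $x$ and $q$, and let $S_j(x)=\{q:i(x,q)\ge j\}$. For $x\ne q$, the distance $\rho(x,q)$ is within constant factors of $g^{-i(x,q)}$.

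Put $w(x,q)=\rho(x,q)^{-\theta}$ for $x\ne q$, and $w(x,x)=g^{\theta D}$. We use a modified user who never stops and picks $q\in Q$ with probability $P(q\mid x)=w(x,q)/Z(x)$, where $Z(x)=\sum_{u\in Q}w(x,u)$. This user agrees with (1) until the target is displayed.

Let $S=S_j(x)$, and let $\mathbb E'$ denote the average over $x'\in S$. The distance estimate gives

$$
\Bigl|\log\frac{w(x',q)}{w(x,q)}\Bigr|\le Cg^{i(x,q)-j}\qquad(x'\in S,\ q\notin S), \tag{11}
$$

$$
\mathbb E'\bigl[w(x',q)\mathbf 1\{i(x',q)\ge j+h\}\bigr]\le C\sum_{i\ge j+h}b^{j-i}g^{\theta i}\le C\gamma^hg^{\theta j}\qquad(q\in S,\ h\ge0). \tag{12}
$$

*Each round has a bounded effect across all levels.* Let $\psi(r)=g^{-r}$ for $r>0$, and $\psi(r)=g^{\theta r}$ for $r\le0$. If the pick $q$ is outside $S$, then (11), (12) with $h=0$, and $\log v\le v-1$ give

$$
\begin{aligned}
\log P(q\mid x)-\mathbb E'\log P(q\mid x')
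&\le Cg^{i(x,q)-j}+\frac{\mathbb E'Z(x')-Z(x)}{Z(x)}\\
&\le C\Bigl[\psi(j-i(x,q))+\sum_{u\in Q}P(u\mid x)\,\psi(j-i(x,u))\Bigr].
\end{aligned}
$$

For any pick, call the last expression the *charge* of the round to level $j$. Since $\psi$ is summable over the integers, the charges of one round total at most $C$.

Call level $j$ *quiet* for a target and a history if its accumulated charge is at most 1. Let $L_y(x)$ be the probability of history $y$ under target $x$. If $j$ is quiet and no pick in $y$ lies in $S$, then Jensen's inequality gives

$$
L_y(x)\le e\,\mathbb E'L_y(x'). \tag{13}
$$

*A first pick in $S$ is unlikely to be much closer.* For a query $Q$, put $A=|Q\cap S|\,g^{\theta j}$, and let $B$ be the total weight of $Q\setminus S$ as seen from one fixed point of $S$. From every point of $S$, the weight of $Q\cap S$ is at least $cA$, and the weight of $Q\setminus S$ is within constant factors of $B$. By (12),

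$$
\mathbb E'P(R\in S_{j+h}(x')\mid x')\le C\gamma^h\frac A{A+B}\le C\gamma^h\min_{x'\in S}P(R\in S\mid x'). \tag{14}
$$

*Combining the estimates.* Run any deterministic strategy for $t$ rounds with a uniform target $W$. Independently choose $j$ uniformly from $\{1,\dots,\lfloor D/4\rfloor\}$. If the target is displayed, one of the following four events occurs.

1. Level $j$ is not quiet after $t$ rounds. The total charge is at most $Ct$, so this has probability at most $Ct/D$.

2. Some pick lies in $S_j(W)\setminus S_{j+h}(W)$. Each pick does so for at most $h$ values of $j$, so this has probability at most $Cht/D$.

3. Level $j$ is quiet, and the first pick in $S_j(W)$ exists and lies in $S_{j+h}(W)$. Condition on $j$ and $S=S_j(W)$, and sum over the histories $y$ of length less than $t$ with no pick in $S$. By (13) and (14), the probability is at most
$$
C\gamma^h\sum_y\mathbb E'\bigl[L_y(x')P(R\in S\mid x',y)\bigr]\le C\gamma^h,
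$$
because the sum is the probability that some pick lies in $S$.

4. Level $j$ is quiet, no pick lies in $S_j(W)$, and $W$ is displayed. Each history displays at most $kt$ items, so by (13) this has probability at most $ekt/b^{3D/4}$.

Choose $h$ to be a large constant, and then $t=\lfloor cD\rfloor$ with $c$ small. Since $k\le\sqrt n$ and $b^D>n/b$, the four probabilities sum to at most $1/2$ for large $n$. Therefore $\mathbb EN\ge t/2\ge c\log n$. ∎

### A.7 Proof of Lemma A.2

We may assume that $m\ge2$ and $x_1=0$. For $i\ge2$, put

$$
r_i=\|x_i\|,\qquad u_i=x_i/r_i,\qquad v_i=x_i-x_{i-1}.
$$

The hypothesis with $l=1$ shows that $r_i$ is nondecreasing. The hypothesis with $i=1$ shows that $\|x_j-x_l\|\ge\max(r_j,r_l)$ for distinct $j,l\ge2$. Hence

$$
\|v_i\|\ge r_i,\qquad\langle u_j,u_l\rangle\le\frac{r_j}{2r_l}\quad(2\le j<l). \tag{15}
$$

Define the affine functions $h_i(x)=\|x-x_i\|^2-\|x-x_{i-1}\|^2$. By hypothesis, $h_i(x_l)\ge0$ for $l>i$. We claim that for every $l\ge3$,

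$$
\sum_{2\le i<l}\Bigl(\frac{h_i(x_l)}{r_ir_l}\Bigr)^2\le120. \tag{16}
$$

Group these indices according to the interval $[2^a,2^{a+1})$ containing $r_i$. For each nonempty group $a$, let $j(a)$ be its last index, and put $c_a=\max\{0,-\langle u_l,u_{j(a)}\rangle\}$. With $j=j(a)$, nonnegativity and telescoping give

$$
\sum_{i\text{ in group }a}h_i(x_l)\le\sum_{i=2}^{j}h_i(x_l)=r_j^2-2\langle x_l,x_j\rangle\le r_j^2+2c_ar_jr_l .
$$

Since $r_i\ge r_j/2$ within the group, the left side of (16) is at most

$$
\sum_a\Bigl(\frac{2r_{j(a)}}{r_l}+4c_a\Bigr)^2\le8\sum_a\Bigl(\frac{r_{j(a)}}{r_l}\Bigr)^2+32\sum_ac_a^2 .
$$

The first sum on the right is at most 3, by comparison with a geometric series. For the second, (15) gives $\langle u_{j(a)},u_{j(a')}\rangle\le2^{-|a-a'|}$. Since the $c_a$ are nonnegative,

$$
\Bigl(\sum_ac_a^2\Bigr)^2=\Bigl\langle u_l,\sum_ac_au_{j(a)}\Bigr\rangle^2\le\sum_{a,a'}c_ac_{a'}2^{-|a-a'|}\le3\sum_ac_a^2 .
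$$

Thus $\sum_ac_a^2\le3$, which proves (16).

Let $G$ be the Gram matrix of the $m'=\lfloor m/2\rfloor$ unit vectors $v_i/\|v_i\|$ with $i$ even. For even $i<l$, we have $2\langle v_i,v_l\rangle=h_i(x_{l-1})-h_i(x_l)$, a difference of nonnegative numbers. By (15),

$$
G_{il}^2\le\frac14\Bigl[\Bigl(\frac{h_i(x_{l-1})}{r_ir_{l-1}}\Bigr)^2+\Bigl(\frac{h_i(x_l)}{r_ir_l}\Bigr)^2\Bigr].
$$

It follows from (16) that $\|G\|_F^2\le121m'$. Since $G$ has trace $m'$ and rank at most $d$, inequality (2) gives $m'\le121d$. Therefore $m\le242d+1\le243d$. ∎
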